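# Reconstructing Losses with Low-Rank Curvature from Few Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning relies on low-rank gradients or on Hessians of low effective rank. Both are pointwise properties, and the first can be lost when an optimizer passes from weights to reshaped quantization scales. We prove that such properties force a global structure that does not depend on coordinates. Our first two results concern a standard Gaussian perturbation with finite mean squared gradient norm $\mathcal E$. (1) If the mean squared nuclear norm of the Hessian is at most $k\mathcal E$, with $k\ge1$, then $K(\varepsilon)k$ adaptive linear measurements of the parameters determine the loss up to mean squared error $\varepsilon\mathcal E$. Only $O(1/\varepsilon)$ rounds are needed, the dimension does not enter, and a converse holds after slight smoothing. (2) An analogous bound holds when the gradient is close to any compact symmetric convex set. The number of measurements is then governed by the squared Gaussian width, and the unstructured part of the gradient enters the error with coefficient one. (3) For $C^3$ functions whose Hessian has rank at most $k$ on all of $\mathbb R^d$, exact evaluation takes $\Theta(k^2)$ measurements in the worst case over functions and dimensions. Our factor is $K(\varepsilon)=(\log(C/\varepsilon))^{C/\varepsilon}$, and exponential growth in $1/\varepsilon$ is necessary. These are structure theorems: the measurement directions depend on the loss.

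## 1 Introduction

ZO optimizers can fine-tune models with billions of parameters from forward passes alone [1]. Their success is usually attributed to hidden low dimension, which is described in three ways. Convergence analyses assume that the Hessian has low effective rank or small trace [1–3]. Structured optimizers assume that the gradient is a low-rank matrix [4, 5]. Studies of intrinsic dimension suggest that a small number of parameter directions suffices for training [6].

The LQZO optimizer of Wang et al. [7] shows why these descriptions need to be compared. It is motivated by low-rank weight gradients and by intrinsic dimension, but it perturbs quantization scales, and it reshapes them first. Its authors observe that the scale gradients of some modules have much less concentrated spectra than others. They also note that their analysis does not use low rank. What survives the two changes of coordinates is left open.

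The main obstacle is that pointwise rank says little about averages. The range of the Hessian can rotate with the parameters, so low rank at every point need not give a common subspace of comparable dimension. The algebraic form of this obstacle goes back to Gordan and Noether [8].

We show that the obstacle disappears when later directions may depend on the values read along earlier ones. There are three contributions. (1) **An inverse theorem for curvature**: under Gaussian perturbations, the squared nuclear norm of the Hessian characterizes the number of adaptive linear measurements needed to approximate the loss, up to smoothing and factors that depend only on the accuracy. (2) **An inverse theorem for structured gradients**: in the same setting, a gradient model of small Gaussian width gives such an approximation. This covers the image of low-rank weight gradients in reshaped scale coordinates. (3) **An exact theorem**: a $C^3$ function with Hessian rank at most $k$ everywhere can be evaluated from $k(k+1)/2+1$ measurements, and the quadratic order is optimal.

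The first two results rest on a rotation-invariant counterpart of the Kahn–Kalai–Linial inequality. No result assumes that the loss is convex.

## 2 Related Work

**Low-Dimensional Structure in Optimization.** The works [1–5, 7] use structural assumptions to design or analyze optimizers. The active subspace method [9] approximates a function through the leading eigenvectors of $\mathbb E[\nabla f\nabla f^\top]$. Its guarantee requires this averaged matrix to have a small spectral tail. Low-rank functions in the sense of [10] likewise have one fixed subspace. Our procedure repeats the active subspace step conditionally, and its guarantee needs no assumption on the averaged spectrum.

**Functions with Degenerate Hessians.** Hesse claimed that a form with vanishing Hessian determinant depends on fewer variables. Gordan and Noether [8] refuted this from five variables on. Hartman and Nirenberg [11] proved that smooth functions on $\mathbb R^d$ with Hessian rank at most one have cylindrical graphs. Theorems that decompose a tensor from information about its slices [12] are similar in spirit, but concern exact rank.

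**Influences and Gradient Complexity.** The theorems of Kahn, Kalai and Linial [13], Talagrand [14], and Friedgut [15] find influential coordinates and approximate a function using few of them. Their Gaussian [16, 17] and quantum [18] versions also use a preferred product structure. Eldan [19] showed that small Gaussian width of the gradient gives a mean-field decomposition of the associated Gibbs measure. In compressed sensing, squared width counts the measurements needed to recover a structured vector [20].

**Our Contribution.** We measure an unstructured parameter vector and recover the value of a function whose derivatives are structured. To our knowledge, neither the linear bounds nor the exact quadratic law was known. The approximate results use the noncommutative Khintchine inequality [21], standard decoupling [22], Pisier's method for isolating one degree [23], and variational denoising in the style of [24]. The exact result combines the rulings of [11] with the certificate argument for decision trees [25]. Its lower bound uses the pointer function of [26] and the stifling idea of [27].

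## 3 Rethinking the Low-Rank Prior

Let $\ell$ be a loss on $m\times n$ weight matrices, and let $\overline W$ be a matrix of frozen integer codes. The columns are split into groups, and each row has one scale per group. Perturbing the scales by $\mu x$ gives

$$f(x)=\ell(W_0+\mathcal Mx),\qquad (\mathcal Mx)_{ij}=\mu\,x_{i,\gamma(j)}\overline W_{ij},\tag{1}$$

where $\gamma(j)$ is the group of column $j$. Reshaping only relabels the coordinates of $x$.

Gradient rank does not survive this map. Let $\ell(W)=\mathbf 1^\top Wu$, where $u$ selects one column from each group. The weight gradient has rank one. The scale gradient is $\mu$ times the selected submatrix of $\overline W$. If that submatrix is a Hadamard matrix, its spectrum is perfectly flat.

Curvature behaves better. Suppose that $\ell$ is smooth and $\nabla\ell$ has rank at most $r$ everywhere. On the dense open set where this rank is locally constant, the Hessian maps into a tangent space of a fixed-rank manifold. Its rank is therefore at most $r(m+n)$, and the bound extends everywhere by continuity. No linear substitution can increase it. This leads to the following question:

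*What does low-rank curvature at individual points force about the loss as a whole?*

Consider $f(x,y,W)=x^\top Wy/n$, with $x,y\in\mathbb R^n$. Its Hessian has rank at most $4n$. Any fixed subspace that explains a constant fraction of its Gaussian variance has dimension $\Omega(n^2)$, as shown in Sec. 5.2. However, $2n+1$ adaptive measurements evaluate it exactly: read $x$ and $y$, then measure $W$ along $xy^\top$. We show that such an adaptive description always exists.

## 4 Methodology

This section defines the measurement model, describes the procedure, and states the guarantees. Proofs are in App. A.

### 4.1 Preliminaries

#### 4.1.1 Gaussian Perturbations

Let $X\sim\mathcal N(0,I_d)$. The base point and perturbation scale are absorbed into $f$, as in Eq. (1). We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. The root mean square of a random quantity is $\|\cdot\|_2$, with the Frobenius norm used for matrices.

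Let $\mathbb D^j$ consist of the functions whose weak derivatives of order at most $j$ are square integrable under the Gaussian measure. Define

$$\mathcal E(f)=\mathbb E|\nabla f|^2,\qquad \lambda(f)=\|\mathbb E[\nabla f\nabla f^\top]\|_{\rm op},\qquad \kappa(f)^2=\mathbb E\|\nabla^2f\|_*^2 .$$

Thus $\lambda(f)$ is the largest influence of a fixed direction. The Poincaré inequality gives $\operatorname{Var}f\le\mathcal E(f)$.

The letters $C,c$ denote positive absolute constants. We put

$$K(\varepsilon)=(\log(C/\varepsilon))^{C/\varepsilon},\qquad 0<\varepsilon\le1,$$

where $C$ is sufficiently large and may differ between statements.

#### 4.1.2 Adaptive Linear Measurements

A *scheme* $\mathcal S$ with $q$ measurements reads $\langle v_1,X\rangle,\dots,\langle v_q,X\rangle$. Each direction is a measurable function of the earlier answers. The error of the scheme is

$$\operatorname{Err}(\mathcal S)=\mathbb E\big(f(X)-\mathbb E[f(X)\mid\text{answers}]\big)^2 .$$

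We may take the directions to be orthonormal. By induction, given the answers, the component of $X$ orthogonal to the measured directions is standard Gaussian on that orthogonal complement.

### 4.2 Lazy Spectral Measurement

The procedure uses $R$ rounds of $b$ measurements and revises its directions only between rounds.

> **Algorithm 1: Lazy Spectral Measurement**
>
> Set $V=\{0\}$. For $t=1,\dots,R$:
>
> 1. Form $\Gamma_t=\mathbb E[P_{V^\perp}\nabla f\nabla f^\top P_{V^\perp}\mid\text{answers so far}]$.
> 2. Let $S_t\subseteq V^\perp$ be spanned by $b$ leading eigenvectors of $\Gamma_t$, chosen measurably. If $\dim V^\perp\le b$, take $S_t=V^\perp$.
> 3. Measure $P_{S_t}X$ and replace $V$ by $V\oplus S_t$.
>
> Return the conditional expectation of $f(X)$.

Here $P_V$ is the orthogonal projection onto $V$. We denote the error by $\operatorname{Err}_{R,b}(f)$.

### 4.3 Reconstruction Analysis

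**Assumption 4.1** (Finite Energy)**.** *The loss $f$ belongs to $\mathbb D^1$, and $0<\varepsilon\le1$.*

The first theorem says that a function close to one of low curvature must have an influential direction, unless its variance is small.

**Theorem 4.2** (Rotation-Invariant Influence Inequality)**.** *Under Asm. 4.1, every $g\in\mathbb D^2$ satisfies*

$$\operatorname{Var}f\le\operatorname{Var}(f-g)+\varepsilon\,\mathcal E(f)+\lambda(f)+K(\varepsilon)\,\kappa(g)\sqrt{\lambda(f)}.\tag{2}$$

**Theorem 4.3** (Reconstruction from Curvature)**.** *Under Asm. 4.1, let $R,b\ge4/\varepsilon$. For every $g\in\mathbb D^2$,*

$$\operatorname{Err}_{R,b}(f)\le\operatorname{Var}(f-g)+\varepsilon\,\mathcal E(f)+K(\varepsilon)\frac{\kappa(g)^2}{b}.\tag{3}$$

*In particular, suppose that $f\in\mathbb D^2$ and $\kappa(f)^2\le k\,\mathcal E(f)$ with $k\ge1$. Then $K(\varepsilon)k$ measurements in $O(1/\varepsilon)$ rounds give error at most $\varepsilon\mathcal E(f)$.*

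The theorem also applies to the effective rank condition $\kappa(f)^2\le k\,\mathbb E\|\nabla^2f\|_F^2$, which holds whenever the Hessian has rank at most $k$. One measurement removes the linear part $\langle\mathbb E\nabla f,x\rangle$. By Poincaré, the remainder has energy at most $\mathbb E\|\nabla^2f\|_F^2$. Hence $K(\varepsilon)k$ measurements give error at most $\varepsilon\,\mathbb E\|\nabla^2f\|_F^2$.

**Theorem 4.4** (Converse and Round Reduction)**.** *Under Asm. 4.1, let $\mathcal S$ be any scheme with $q\ge1$ measurements. There is $g\in\mathbb D^2$ with*

$$\operatorname{Var}(f-g)\le\operatorname{Err}(\mathcal S)+\varepsilon\mathcal E(f),\qquad \kappa(g)^2\le 4q\,\varepsilon^{-2}\operatorname{Var}f.\tag{4}$$

*Consequently, $\operatorname{Err}_{R,b}(f)\le\operatorname{Err}(\mathcal S)+\varepsilon\mathcal E(f)$ whenever $R\ge12/\varepsilon$ and $b\ge K(\varepsilon)q$.*

Together, these theorems make closeness to a function of low curvature equivalent to approximation from few measurements. They also show that $O(1/\varepsilon)$ rounds can compete with a scheme that adapts after every answer.

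We next drop the assumption on second derivatives. For a compact convex set $\mathcal K=-\mathcal K\subset\mathbb R^d$, define the gauge and the squared Gaussian width by

$$\|y\|_{\mathcal K}=\inf\{t>0:y\in t\mathcal K\},\qquad w(\mathcal K)^2=\mathbb E\sup_{y\in\mathcal K}\langle y,X\rangle^2 .$$

**Theorem 4.5** (Reconstruction from Structured Gradients)**.** *Under Asm. 4.1, let $R,b\ge8/\varepsilon$. For every such $\mathcal K$ and every measurable decomposition $\nabla f=G_1+G_2$ with $\mathbb E\|G_1\|_{\mathcal K}^2<\infty$,*

$$\operatorname{Err}_{R,b}(f)\le\mathbb E|G_2|^2+\varepsilon\,\mathcal E(f)+K(\varepsilon)\frac{w(\mathcal K)^2\,\mathbb E\|G_1\|_{\mathcal K}^2}{b}.\tag{5}$$

Neither $G_1$ nor $G_2$ needs to be a gradient field. Alg. 1 does not use $\mathcal K$, so one run satisfies Eq. (5) for all structures at once. For example, $w^2=O(\log d)$ for the $\ell_1$ ball and $w^2=O(m+n)$ for the nuclear norm ball.

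The last theorem involves no probability measure. Its schemes are deterministic and must return $f(x)$ for every $x$.

**Theorem 4.6** (Exact Reconstruction)**.** *If $f\in C^3(\mathbb R^d)$ and $\operatorname{rank}\nabla^2f\le k$ everywhere, then $k(k+1)/2+1$ adaptive linear measurements suffice to evaluate $f$ exactly. For every $k$, some $C^\infty$ function with this property, in a suitable dimension, requires at least $\lfloor k/6\rfloor^2$ measurements.*

These theorems count linear measurements of the parameters. They do not count loss evaluations, and they are not convergence rates for an optimizer.

## 5 Applications and Tightness

We return to quantization scales and then examine which features of the bounds are necessary.

### 5.1 Reshaped Quantization Scales

Let $v$ be the maximum of the squared Euclidean norms of the rows of $\overline W$ and the squared operator norms of its column groups. For sign codes with orthogonal columns within each group, $v=\max\{m,n\}$.

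**Corollary 5.1.** *Let $\ell$ be $C^1$, and let $f$ in Eq. (1) satisfy Asm. 4.1. Suppose that $G=\nabla\ell(W_0+\mathcal MX)$ is square integrable, and let $G_{[r]}$ be a best rank-$r$ approximation of it. For $R,b\ge8/\varepsilon$ and any reshaping of the scales,*

$$\operatorname{Err}_{R,b}(f)\le\mathbb E|\mathcal M^*(G-G_{[r]})|^2+\varepsilon\mathcal E(f)+K(\varepsilon)\frac{r\,v\log(m+n)}{b}\,\mu^2\,\mathbb E\|G\|_F^2 .$$

*Proof.* Let $\mathcal K$ be the image of the nuclear norm ball under $\mathcal M^*$, and take $G_1=\mathcal M^*G_{[r]}$. Then $\|G_1\|_{\mathcal K}^2\le r\|G\|_F^2$ and $w(\mathcal K)^2=\mathbb E\|\mathcal MX\|_{\rm op}^2$. The row and column variance matrices of $\mathcal MX$ have operator norm at most $\mu^2v$. The bound for matrix Gaussian series [28, Sec. 4.1] gives $w(\mathcal K)^2\le C\mu^2v\log(m+n)$. Apply Thm. 4.5. □

Low rank of the weight gradient therefore constrains the loss in scale coordinates, even when the scale gradient has full rank.

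### 5.2 Necessity of the Ingredients

**Role of the curvature.** Let $f(x)=|x|^2/(2\sqrt d)$. Then $\mathcal E(f)=1$ and $\kappa(f)^2=d$. Any $q$ orthonormal measurements leave error $(d-q)/(2d)$. The linear dependence on $k$ in Thm. 4.3 cannot be improved.

**Role of adaptivity.** The function $x^\top Wy/n$ has variance $1$, energy $3$, and $\kappa^2\le24n$. Let $A$ be its unsymmetrized coefficient tensor, with the index of $W$ placed first. For a fixed projection $P$ of rank $q$,

$$\operatorname{Var}\mathbb E[f\mid PX]\le6|P^{\otimes3}A|^2\le6|(P\otimes I\otimes I)A|^2\le6q/n^2 .$$

A single round thus needs $\Omega(n^2)$ measurements, although $k=O(n)$.

**Role of the accuracy $\varepsilon$.** Let $f(x)=\max_ix_i$, with $d$ large. Its energy is $1$, and its gradient lies in the $\ell_1$ ball. The Gumbel limit for Gaussian maxima and Fatou's lemma give $\operatorname{Var}f\ge c/\log d$.

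Consider any scheme with $q\le\sqrt d$ measurements. Let $P$ project onto its directions, and put $\xi=\mathbb E[f\mid\text{answers}]-\mathbb Ef$. Let $Z$ be an independent Gaussian vector whose largest coordinate has index $J$. Symmetry gives

$$\mathbb E[Ze_J^\top]=\frac{\mathbb Ef}{d-1}\big(I-\mathbf 1\mathbf 1^\top/d\big).$$

By convexity of $f$,

$$\xi=\mathbb E_Z[f(Z+PX-PZ)-f(Z)]\ge\mathbb E_Z\langle e_J,PX-PZ\rangle\ge\frac{\langle\mathbf 1,PX\rangle}{d}-\frac{q\,\mathbb Ef}{d-1}.$$

The first term on the right is a conditional expectation of $\langle\mathbf 1,X\rangle/d$. Since $\mathbb E\xi=0$ and $\mathbb Ef\le\sqrt{2\log d}$, we get $\mathbb E|\xi|\le C\sqrt{\log d/d}$. Gaussian concentration gives $\mathbb E\xi^4\le C$, so Hölder's inequality gives $\mathbb E\xi^2\le C(\log d/d)^{1/3}$.

Every such scheme therefore has error at least $c/\log d$. Taking $\varepsilon$ to be a small multiple of $1/\log d$ forces $K(\varepsilon)\ge e^{c/\varepsilon}$ in Thm. 4.5.

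The same holds in Thm. 4.3. Smooth $f$ as in Lemma A.3, with $\delta$ a small multiple of $1/\log d$. This changes $f$ by at most $\sqrt\delta$ in $L^2$, so the error bound persists. The smoothed function has $c/\log d\le\mathcal E\le1$ and $\kappa^2\le C\log^2d$. In both theorems, our factor is thus optimal up to a $\log\log(1/\varepsilon)$ factor in the exponent.

## 6 Conclusion

Low-rank curvature gives a description of the loss by few adaptive linear measurements. The number is linear in the effective rank for Gaussian approximation at fixed accuracy, and quadratic in the rank for exact evaluation in the worst case. Structured gradients give the same kind of approximation, including after the passage to reshaped quantization scales.

**Limitations.** The factor $K(\varepsilon)$ is too large to prescribe practical subspace sizes. Errors are measured against the gradient energy, which can exceed the variance. Alg. 1 uses conditional moments of the loss, and we do not bound the cost of estimating them. The approximate results assume Gaussian perturbations. They do not compare the convergence of LQZO with that of dense ZO methods.

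## A Proof

We use three standard facts.

**Wiener chaos [29].** Every square integrable $f$ has an orthogonal expansion $f=\sum_jf_j$, where $f_j=\langle A_j,{:}x^{\otimes j}{:}\rangle/\sqrt{j!}$. Here $A_j$ is a symmetric tensor, the colons denote the Wick product, and $A_j\mapsto f_j$ is an isometry. We have $\mathcal E(f)=\sum_jj\|f_j\|_2^2$. For $|\rho|\le1$ and standard Gaussian $Z$, the operator
$$U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$$
multiplies $f_j$ by $\rho^j$.

**Noncommutative Khintchine inequality [21].** Let $y_i$ be independent standard Gaussians. If $\sum_iQ_iQ_i^\top\preceq sI$ and $\sum_iQ_i^\top Q_i\preceq sI$, then all matrices $M_i$ satisfy

$$\Big|\sum_i\langle Q_i,M_i\rangle\Big|\le C\sqrt s\;\mathbb E\Big\|\sum_iy_iM_i\Big\|_* .\tag{6}$$

This is the lower bound for the nuclear norm, written in dual form.

**Markov's coefficient inequality [30].** If a polynomial of degree at most $N$ is bounded in absolute value by $1$ on $[-1,1]$, its coefficient of $t^l$ is at most $N^l/l!$ in absolute value. By Hahn–Banach, for $l\le N$ there is a signed measure $\nu$ on $[-1,1]$ with

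$$\int t^i\,d\nu=\mathbf 1_{i=l}\quad(0\le i\le N),\qquad\|\nu\|\le N^l/l!.\tag{7}$$

### A.1 Decoupling a Trace

The following lemma is the main step. It bounds the correlation of two dependent Gaussian matrices by a product of independent ones.

**Lemma A.1.** *Let $A=\sum_iy_iA_i$ and $B=\sum_iy_iB_i$ be finite Gaussian series with symmetric $d\times d$ coefficients. Let $B'$ be a copy of $B$ independent of $A$. For every $\beta\ge1$,*

$$|\mathbb E\operatorname{tr}(AB)|\le C\log(2+\beta)\,\mathbb E\|AB'\|_*+Ce^{-\beta/4}\|A\|_2\|B\|_2 .\tag{8}$$

*Proof.* Put $a=\|A\|_2$ and fix $\theta>0$. For $D\succ0$, let the symmetric matrices $Q_i$ solve $DQ_i+Q_iD=A_i$. Define

$$S=\sum_iQ_i^2,\qquad\Phi=\sum_iQ_iDQ_i,\qquad J=\sum_iA_iQ_i=DS+\Phi .$$

Both $S$ and $\Phi$ are positive semidefinite.

Work in an eigenbasis of $D$, with eigenvalues $d_j$, and put $u_{jk}=\log(d_j/d_k)$. For a continuous function $\varphi$, let $\varphi_D(M)_{jk}=\varphi(u_{jk})M_{jk}$. This is $\varphi$ applied to the self-adjoint map $M\mapsto(\log D)M-M\log D$, so it depends continuously on $D$.

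**Choice of $D$.** Let $\psi$ be even, equal to $0$ on $[0,\beta]$, equal to $1$ on $[\beta+1,\infty)$, and linear in between. Set

$$E=\psi_D\big((J-J^\top)/2\big),\qquad\widetilde J=J-E .$$

The matrix $E$ is antisymmetric, and $\|\widetilde J\|_F\le\|J\|_F$. If $D\succeq\theta I$, then $\|J\|_F\le a^2/(2\theta)$. Thus $D\mapsto(\widetilde J\widetilde J^\top+\theta^2I)^{1/2}$ is a continuous self-map of the compact convex set

$$\{D:\theta I\preceq D\preceq(\theta+a^2/(2\theta))I\}.$$

By Brouwer's theorem we can choose $D$ with $D^2=\widetilde J\widetilde J^\top+\theta^2I$. Then $\widetilde J=DO$ with $\|O\|_{\rm op}\le1$, and

$$DO+O^\top D=\widetilde J+\widetilde J^\top=DS+SD+2\Phi .\tag{9}$$

**Bound on $S$.** The inverse of $M\mapsto DM+MD$ is $\mathcal L(M)=\int_0^\infty e^{-tD}Me^{-tD}dt$, which preserves positivity. Eq. (9) gives $S\preceq\mathcal L(\widetilde J+\widetilde J^\top)$.

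Let $\chi$ equal $2$ on $(-\infty,-\beta-2]$, equal $1$ on $[-\beta-1,\beta+1]$, equal $0$ on $[\beta+2,\infty)$, and be linear in between. Then $\chi(u)+\chi(-u)=2$. Also $\widetilde J_{jk}=\widetilde J_{kj}$ whenever $\chi(u_{jk})\ne1$. It follows that

$$\widetilde J_{jk}+\widetilde J_{kj}=\chi(u_{jk})\widetilde J_{jk}+\chi(u_{kj})\widetilde J_{kj}.$$

Dividing by $d_j+d_k$ and using $\widetilde J_{jk}=d_jO_{jk}$, we get

$$\mathcal L(\widetilde J+\widetilde J^\top)=\varphi_D(O)+\varphi_D(O)^\top,\qquad\varphi(u)=\frac{\chi(u)}{1+e^{-u}} .$$

We have $\int|\varphi|\le C\beta$, $\int|\varphi'|\le C$ and $\int|\varphi'|^2\le C$. The first two bounds give $|\widehat\varphi(t)|\le C\min\{\beta,1/|t|\}$. The third gives $\int_{|t|\ge1}|\widehat\varphi|\le C$, by Cauchy–Schwarz and Plancherel. Hence $\int|\widehat\varphi|\le C\log(2+\beta)$.

Fourier inversion gives $\varphi_D(O)=\frac1{2\pi}\int\widehat\varphi(t)D^{it}OD^{-it}dt$, and $D^{it}$ is unitary. Therefore

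$$\|S\|_{\rm op}\le s:=C\log(2+\beta),\qquad s\ge1.\tag{10}$$

In particular, $\|J\|_F\le a\sqrt s$ and $\|D\|_F\le a\sqrt s+\theta\sqrt d$.

**Bound on $E$.** We have $E=D(S-O)+\Phi$ and $\|S-O\|_{\rm op}\le2s$. Fix an index $k$, and let $P$ project onto the eigenvectors with $d_j\le e^{-\beta}d_k$. Then $|PD(S-O)e_k|\le2se^{-\beta}d_k$.

Eq. (9) gives $\|P\Phi P\|_{\rm op}\le2se^{-\beta}d_k$ and $\Phi_{kk}\le2sd_k$. Since $\Phi\succeq0$,

$$|P\Phi e_k|^2\le\|P\Phi P\|_{\rm op}\,\Phi_{kk}\le4s^2e^{-\beta}d_k^2 .$$

Thus $|PEe_k|\le4se^{-\beta/2}d_k$. The matrix $E$ is antisymmetric and vanishes where $|u_{jk}|\le\beta$. Summing over $k$ yields

$$\|E\|_F\le6se^{-\beta/2}\|D\|_F .\tag{11}$$

**Conclusion.** By Eqs. (6) and (10),

$$|\mathbb E\operatorname{tr}(AB)|=2\Big|\sum_i\langle Q_i,DB_i\rangle\Big|\le C\sqrt s\,\mathbb E\|DB'\|_* .$$

The matrix $DB'$ has the same singular values as the vertical stack of $\widetilde J^\top B'$ and $\theta B'$. Hence

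$$\|DB'\|_*\le\|J^\top B'\|_*+(\|E\|_F+\theta\sqrt d)\|B'\|_F .$$

For fixed $B'$, choose an orthogonal $U$ with $\|J^\top B'\|_*=\langle U,J^\top B'\rangle$. A second use of Eq. (6) gives

$$\|J^\top B'\|_*=\sum_i\langle Q_iU,A_iB'\rangle\le C\sqrt s\,\mathbb E_A\|AB'\|_* .$$

Combine these estimates with Eq. (11) and let $\theta\to0$. The resulting bound is $Cs\,\mathbb E\|AB'\|_*+Cs^2e^{-\beta/2}a\|B\|_2$, which implies Eq. (8). □

### A.2 From Shared to Independent Inputs

For a symmetric tensor $A$, let $A[y_1,\dots,y_l]$ denote its contraction with $l$ vectors.

**Lemma A.2.** *Let $A,B$ be symmetric tensors of order $j=l+2\ge2$. Let $Y_1,\dots,Y_l,Y_1',\dots,Y_l'$ be independent standard Gaussian vectors. For $\beta\ge1$ and $\Lambda=C\log(2+\beta)$,*

$$|\langle A,B\rangle|\le\Lambda^j\Big(\mathbb E\big\|A[Y_1,\dots,Y_l]\,B[Y_1',\dots,Y_l']\big\|_*+e^{-\beta/4}|A||B|\Big).\tag{12}$$

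*Proof.* First take symmetric tensors $\mathcal A,\mathcal B$ of order three, and put $F(y,y')=\mathcal A[y]\mathcal B[y']$. Let $Y,Y'$ be independent standard Gaussian vectors. The vectors $Z=(Y+Y')/\sqrt2$ and $Z'=(Y-Y')/\sqrt2$ have the same joint law, and

$$F(Y,Y)-F(Y',Y')=F(Z,Z')+F(Z',Z).$$

With $M=\mathbb EF(Y,Y)$, Jensen's inequality gives

$$\mathbb E\|F(Y,Y)\|_*\le2\,\mathbb E\|F(Y,Y')\|_*+\|M\|_* .$$

By symmetry of both tensors, $M_{ab}=\operatorname{tr}(\mathcal A[e_a]\mathcal B[e_b])$. For a suitable orthogonal matrix $O$, it follows that

$$\|M\|_*=\langle O,M\rangle=\mathbb E\operatorname{tr}\big(\mathcal A[Y]\,\mathcal B[O^\top Y]\big).$$

The matrix $\mathcal B[O^\top Y]$ has the same law as $\mathcal B[Y']$. Lemma A.1 therefore gives

$$\mathbb E\|F(Y,Y)\|_*\le\Lambda\,\mathbb E\|F(Y,Y')\|_*+Ce^{-\beta/4}|\mathcal A||\mathcal B|.\tag{13}$$

Now let $\omega_i$ be the expectation in Eq. (12) with $Y_1',\dots,Y_i'$ replaced by $Y_1,\dots,Y_i$. Condition on all vectors except those in position $i+1$. This leaves symmetric tensors $\mathcal A,\mathcal B$ of order three, with $\mathbb E|\mathcal A||\mathcal B|\le|A||B|$. By Eq. (13),

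$$\omega_{i+1}\le\Lambda\omega_i+Ce^{-\beta/4}|A||B|.$$

Finally, $\omega_l\ge|\langle A,B\rangle|$, because the expected trace of the fully shared product is $\langle A,B\rangle$. Iterating proves the lemma. □

### A.3 The Influence Inequality

*Proof of Thm. 4.2.* Write $\mathcal E=\mathcal E(f)$ and $\lambda=\lambda(f)$. We may assume $\operatorname{Var}(f-g)\le\operatorname{Var}f$, so that $\operatorname{Var}g\le4\mathcal E$.

Let $p=\lceil2/\varepsilon\rceil$. Degrees above $p$ contribute at most $\varepsilon\mathcal E/2$ to $\operatorname{Var}f$. Degree one contributes $|\mathbb E\nabla f|^2\le\lambda$. Since $\|f_j\|_2^2\le\|f_j-g_j\|_2^2+2\,\mathbb Ef_jg_j$,

$$\operatorname{Var}f\le\operatorname{Var}(f-g)+\lambda+\frac{\varepsilon\mathcal E}2+2\sum_{j=2}^p|\mathbb Ef_jg_j| .\tag{14}$$

Fix $2\le j\le p$ and put $l=j-2$. Let $A,B$ be the tensors of $f_j,g_j$, and abbreviate $A[Y]=A[Y_1,\dots,Y_l]$. Set $N=\lceil c_0p\log(2p)\rceil$ for a large absolute constant $c_0$.

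**The tensor of $f$.** Orthogonality of the chaoses gives

$$j\,\mathbb E\big(A[Y]^2\big)=\mathbb E[\nabla f_j\nabla f_j^\top]\preceq\lambda I .$$

Expanding a fixed matrix $M$ in its singular vectors, we obtain

$$\mathbb E\|A[Y]M\|_*\le\sqrt\lambda\,\|M\|_* .\tag{15}$$

**The tensor of $g$.** Let $\Psi=U_{1/2}\nabla^2g$. Its part of degree $i$ is $\Psi_i=2^{-i}\nabla^2g_{i+2}$, and $\|\Psi_i\|_2\le2^{-i}(i+2)\|g_{i+2}\|_2$. With $\nu$ from Eq. (7), put $\widetilde\Psi=\int U_t\Psi\,d\nu(t)$. Then $\widetilde\Psi-\Psi_l$ contains only degrees above $N$. Jensen's inequality and orthogonality give

$$\mathbb E\|\widetilde\Psi\|_*\le\|\nu\|\kappa(g),\qquad\|\widetilde\Psi-\Psi_l\|_2\le4\|\nu\|e^{-N/4}\sqrt{\mathcal E}.$$

For $l\ge1$, polarization with independent uniform signs $s_i$ gives

$$B[Y]=\frac{2^ll^{l/2}}{\sqrt{j!}}\;\mathbb E_s\Big[s_1\cdots s_l\,\Psi_l\Big(l^{-1/2}\sum_is_iY_i\Big)\Big].$$

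Indeed, the average keeps exactly the terms of the Wick expansion that use each $Y_i$ once. The prefactor is at most $4^l$, and the argument of $\Psi_l$ is standard Gaussian for each choice of signs. Substituting $\Psi_l=\widetilde\Psi+(\Psi_l-\widetilde\Psi)$ yields $B[Y]=M(Y)+E(Y)$, where

$$\mathbb E\|M\|_*\le4^l\|\nu\|\kappa(g),\qquad\|E\|_2\le4^{l+1}\|\nu\|e^{-N/4}\sqrt{\mathcal E}.\tag{16}$$

For $l=0$, this holds with $M=B=\mathbb E\nabla^2g/\sqrt2$ and $E=0$, since $\|\nu\|\ge1$.

**Combining the bounds.** Apply Lemma A.2 with $\beta=N$. Use Eq. (15) for $M(Y')$, and use $\|A[Y]E\|_*\le\|A[Y]\|_F\|E\|_F$ for the remainder. Since $|A|\le\sqrt{\mathcal E}$, $|B|\le2\sqrt{\mathcal E}$ and $\|\nu\|\le(eN/p)^p$,

$$|\mathbb Ef_jg_j|\le\Theta\big(\kappa(g)\sqrt\lambda+6e^{-N/4}\mathcal E\big),\qquad\Theta=(4e\Lambda N/p)^p\le(Cc_0\log(2p))^{2p}.$$

We also have $e^{-N/4}\le(2p)^{-c_0p/4}$. A sufficiently large $c_0$ thus gives $12p\,\Theta e^{-N/4}\le1/p\le\varepsilon/2$ for all $p\ge2$. Substitution into Eq. (14) proves Eq. (2), because $2p\Theta\le K(\varepsilon)$. □

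### A.4 Reconstruction and Its Converse

*Proof of Thm. 4.3.* Put $\eta=\varepsilon/4$, and let $\mathcal F_t$ denote the answers before round $t$. Given $\mathcal F_t$, regard $f$ and $g$ as functions of the unmeasured Gaussian component. Fubini's theorem, applied once per round, shows that these restrictions almost surely lie in $\mathbb D^1$ and $\mathbb D^2$, respectively.

Let $\bar f,\bar g$ be their averages over the coordinates in $S_t$. The Poincaré inequality on $S_t$ gives

$$\operatorname{Var}(f\mid\mathcal F_t)\le\mathbb E\big[|P_{S_t}\nabla f|^2\mid\mathcal F_t\big]+\operatorname{Var}\bar f .$$

Every eigenvalue of $\Gamma_t$ outside $S_t$ is at most $\operatorname{tr}\Gamma_t/b$. Compression and averaging do not increase the nuclear norm. Jensen's inequality therefore gives

$$\lambda(\bar f)\le\operatorname{tr}\Gamma_t/b,\qquad\mathcal E(\bar f)\le\operatorname{tr}\Gamma_t,$$

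$$\kappa(\bar g)^2\le\mathbb E\big[\|\nabla^2g\|_*^2\mid\mathcal F_t\big],\qquad\operatorname{Var}(\bar f-\bar g)\le\operatorname{Var}(f-g\mid\mathcal F_t).$$

Apply Thm. 4.2 to $\bar f,\bar g$ with accuracy $\eta$, and take expectations. Cauchy–Schwarz and $\mathbb E\operatorname{tr}\Gamma_t\le\mathcal E:=\mathcal E(f)$ yield

$$\mathbb E\operatorname{Var}(f\mid\mathcal F_t)\le\mathbb E|P_{S_t}\nabla f|^2+\operatorname{Var}(f-g)+\Big(\eta+\frac1b\Big)\mathcal E+K(\eta)\kappa(g)\sqrt{\mathcal E/b}.$$

The left side is at least $\operatorname{Err}_{R,b}(f)$. The spaces $S_t$ are mutually orthogonal, so $\sum_t\mathbb E|P_{S_t}\nabla f|^2\le\mathcal E$. Average over $t$ and use $1/R,1/b\le\eta$. The last term is at most $\eta\mathcal E+K(\eta)^2\kappa(g)^2/(4\eta b)$. This proves Eq. (3). The final assertion follows by taking $g=f$ and accuracy $\varepsilon/2$. □

**Lemma A.3** (Smoothing)**.** *Let $0<\delta\le1$, $\rho=1-\delta$, $f\in\mathbb D^1$, and let $g$ be square integrable. Then $U_\rho g\in\mathbb D^2$, and:*

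*(a) $\operatorname{Var}(f-U_\rho g)\le\operatorname{Var}(f-g)+\delta\mathcal E(f)$.*

*(b) If $g\in\mathbb D^1$, then $\kappa(U_\rho g)^2\le\delta^{-1}\,\mathbb E\|X\|_\circ^2\;\mathbb E\|\nabla g\|^2$ for every norm $\|\cdot\|$ with dual norm $\|\cdot\|_\circ$.*

*(c) If $g$ is a function of the answers of a scheme with $q$ measurements, then $\kappa(U_\rho g)^2\le4q\delta^{-2}\operatorname{Var}g$.*

*Proof.* Membership in $\mathbb D^2$ follows from the chaos expansion. Put $\sigma^2=1-\rho^2\ge\delta$.

(a) The part of degree $j$ of $f-U_\rho g$ is the convex combination $\rho^j(f_j-g_j)+(1-\rho^j)f_j$. Use convexity of the squared norm and $1-\rho^j\le j\delta$.

(b) Gaussian integration by parts gives $\nabla^2U_\rho g(x)=(\rho^2/\sigma)\,\mathbb E[\nabla g(\rho x+\sigma Z)Z^\top]$. Its nuclear norm is the supremum of $(\rho^2/\sigma)\,\mathbb E\langle\nabla g(\rho x+\sigma Z),OZ\rangle$ over orthogonal $O$. The vector $OZ$ is standard Gaussian. Apply norm duality and Cauchy–Schwarz, square, and average over $x$.

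(c) Center $g$. For a symmetric $M$ with $\|M\|_{\rm op}\le1$,

$$\langle\nabla^2U_\rho g(x),M\rangle=\frac{\rho^2}{\sigma^2}\,\mathbb E\big[g(\rho x+\sigma Z)(Z^\top MZ-\operatorname{tr}M)\big].\tag{17}$$

For fixed $x$, the scheme makes $q$ adaptive measurements $z_i=\langle v_i,Z\rangle$ along orthonormal directions. Let $y_i=\sum_{a\le i}z_av_a$, and let $P_i$ project onto the orthogonal complement of $v_1,\dots,v_i$. The Doob martingale of $Z^\top MZ-\operatorname{tr}M$ has increments

$$2z_i\langle v_i,My_{i-1}\rangle+(z_i^2-1)\langle v_i,Mv_i\rangle .$$

Their variances are $4\,\mathbb E\langle v_i,My_{i-1}\rangle^2+2\,\mathbb E\langle v_i,Mv_i\rangle^2$. Moreover,

$$\mathbb E|P_iMy_i|^2=\mathbb E|P_{i-1}My_{i-1}|^2-\mathbb E\langle v_i,My_{i-1}\rangle^2+\mathbb E|P_iMv_i|^2 .$$

Summing gives $\sum_i\mathbb E\langle v_i,My_{i-1}\rangle^2\le\sum_i\mathbb E|P_iMv_i|^2$. The total variance of the martingale is thus at most $4\sum_i\mathbb E|Mv_i|^2\le4q$.

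Condition on the answers in Eq. (17), apply Cauchy–Schwarz, and take the supremum over $M$. This gives $\|\nabla^2U_\rho g(x)\|_*^2\le4q\sigma^{-4}U_\rho(g^2)(x)$. Average over $x$. □

*Proof of Thm. 4.4.* Let $h$ be the conditional expectation of $f$ given the answers of $\mathcal S$, and take $g=U_{1-\varepsilon}h$. Parts (a) and (c) of Lemma A.3 give Eq. (4). Now use Eqs. (3) and (4) with accuracy $\eta=\varepsilon/3$. The last assertion follows as soon as $b\ge4qK(\eta)/\eta^3$. □

### A.5 Structured Gradients

The field $G_1$ in Thm. 4.5 need not be a gradient. The next lemma replaces it by one, without increasing the coefficient of the remainder. It uses a standard Bochner-type computation.

**Lemma A.4.** *Let $N:\mathbb R^d\to\mathbb R$ be smooth, with $\alpha I\preceq\nabla^2N\preceq\alpha'I$ for some $\alpha,\alpha'>0$. Let $f\in\mathbb D^1$ and $\nabla f=G_1+G_2$, with both fields square integrable. There is $g\in\mathbb D^1$ with*

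$$\|f-g\|_2^2+2\,\mathbb EN(\nabla g)\le\mathbb E|G_2|^2+2\,\mathbb EN(G_1).\tag{18}$$

*Proof.* Let $g$ minimize the strongly convex functional $\frac12\|f-g\|_2^2+\mathbb EN(\nabla g)$ on $\mathbb D^1$. The field $\Phi=\nabla N(\nabla g)$ is square integrable, and

$$\mathbb E[(f-g)h]=\mathbb E\langle\Phi,\nabla h\rangle\qquad(h\in\mathbb D^1).\tag{19}$$

Equivalently, $\nabla^*\Phi=f-g$, where $\nabla^*V=\langle x,V\rangle-\operatorname{div}V$.

**Size of $\Phi$.** The divergence of $\nabla N(\nabla g)$ is locally square integrable. Interior regularity for uniformly convex integrands with bounded Hessian [31, Sec. 8.3.1] shows that $g$ has locally square integrable second derivatives. Thus $D\Phi=\nabla^2N(\nabla g)\,\nabla^2g$ is the product of a positive definite matrix and a symmetric one. Consequently,

$$\operatorname{tr}\big((D\Phi)^2\big)\ge\alpha^2\|\nabla^2g\|_F^2\ge(\alpha/\alpha')^2\|D\Phi\|_F^2 .$$

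For a compactly supported Sobolev field $V$, integration by parts gives

$$\mathbb E(\nabla^*V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\big((DV)^2\big).$$

Take $V=\zeta\Phi$ for a smooth cutoff $\zeta$. Then $\nabla^*V=\zeta(f-g)-\langle\nabla\zeta,\Phi\rangle$. Expanding $DV=\zeta D\Phi+\Phi\nabla\zeta^\top$ and completing the square gives

$$\operatorname{tr}\big((DV)^2\big)\ge-(\alpha'/\alpha)^2|\nabla\zeta|^2|\Phi|^2 .$$

Let $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. We obtain $\|\Phi\|_2\le\|f-g\|_2$.

**Comparison with $G_1$.** Take $h=f-g$ in Eq. (19). By convexity of $N$,

$$\|f-g\|_2^2=\mathbb E\langle\Phi,G_1-\nabla g\rangle+\mathbb E\langle\Phi,G_2\rangle\le\mathbb EN(G_1)-\mathbb EN(\nabla g)+\tfrac12\|f-g\|_2^2+\tfrac12\mathbb E|G_2|^2 .$$

Rearranging gives Eq. (18). □

*Proof of Thm. 4.5.* Since $\mathcal K$ is bounded, $G_1$ and $G_2$ are square integrable. Put $\eta=\varepsilon/2$ and fix $s>0$. Let $\|\cdot\|_{(s)}$ be the norm dual to

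$$z\mapsto\Big(\sup_{y\in\mathcal K}\langle y,z\rangle^2+s|z|^2\Big)^{1/2}.$$

Then $\|y\|_{(s)}\le\|y\|_{\mathcal K}$. The function $\|\cdot\|_{(s)}^2/2$ has a Lipschitz gradient, because its convex conjugate is strongly convex. With $K$ from Thm. 4.3, set

$$\tau=\frac{K(\eta)\,(w(\mathcal K)^2+sd)}{\eta b}.$$

Mollify $\frac\tau2\|y\|_{(s)}^2+\frac s2|y|^2$ with a narrow even kernel, so that it changes by at most $s$ everywhere. The result is an admissible $N$ for Lemma A.4. We obtain $g\in\mathbb D^1$ with

$$\|f-g\|_2^2+\tau\,\mathbb E\|\nabla g\|_{(s)}^2\le\mathbb E|G_2|^2+\tau\,\mathbb E\|G_1\|_{\mathcal K}^2+s\,\mathbb E|G_1|^2+4s .$$

Apply Thm. 4.3 with accuracy $\eta$ and comparison function $U_{1-\eta}g$. Parts (a) and (b) of Lemma A.3 give

$$\operatorname{Err}_{R,b}(f)\le\|f-g\|_2^2+2\eta\,\mathcal E(f)+\tau\,\mathbb E\|\nabla g\|_{(s)}^2 .$$

Combine the two inequalities and let $s\to0$. □

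### A.6 Exact Reconstruction

*Proof of Thm. 4.6.* Write $H=\nabla^2f$. If $H=0$, then $f$ is affine and one measurement suffices. Otherwise, we may assume that the maximal rank is exactly $k\ge1$. Let $\Omega$ be the open set on which it is attained.

**Complete rulings.** We first reprove the classical fact [11] that $\nabla f$ is constant on $x+\ker H(x)$ for every $x\in\Omega$.

On $\Omega$, the projection $\Pi$ onto $\ker H$ is $C^1$. Fix $v\in\ker H(x)$ and put $\xi(y)=\Pi(y)v$. Differentiate $H\xi=0$ in any direction $a$, and pair with $u\in\ker H$. This gives $D^3f[a,\xi,u]=0$.

Along an integral curve of $\xi$, we therefore have $\dot H\Pi=0$, and hence $H\dot\Pi=0$. Since $\dot\Pi$ is symmetric, $\dot\Pi=\Pi\dot\Pi\Pi$, and this vanishes for any family of projections. The integral curves are thus straight lines while they remain in $\Omega$. The gradient is constant on them because $H\xi=0$.

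Suppose that $x+tv$ first leaves $\Omega$ at $t=t_0>0$. For each $0\le t<t_0$, we have $\nabla f(z+t\xi(z))=\nabla f(z)$ for all $z$ near $x$. Differentiating at $z=x$ gives

$$H(x+tv)\,\big(I+tD\xi(x)\big)=H(x).$$

The identity persists at $t_0$, so $H(x+t_0v)$ has rank at least $k$. This contradicts the choice of $t_0$. Applying the argument also to $-v$ proves the fact.

**Reducing the rank.** We claim that the ranges of $H(x)$ and $H(x')$ intersect nontrivially for all $x,x'\in\Omega$. Otherwise $\ker H(x)+\ker H(z)=\mathbb R^d$ for every $z$ near $x'$. The affine spaces $x+\ker H(x)$ and $z+\ker H(z)$ then meet, so $\nabla f(z)=\nabla f(x)$. This forces $H(x')=0$, a contradiction.

Fix one $x\in\Omega$ and use $k$ measurements to read the input along the range of $H(x)$. Let $P$ project onto the orthogonal complement. The restriction of $f$ to the remaining affine space has Hessian $PHP$. By the claim, its rank is at most $k-1$ at points of $\Omega$. The same bound holds outside $\Omega$ by definition. Induction gives a total of at most $k+(k-1)+\dots+1+1$ measurements.

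**A discrete obstruction.** For $p\ge2$, we recall the pointer function of [26]. Each cell of a $p\times p$ grid holds a symbol, consisting of a bit and a pointer that names a cell or is null.

A *certificate* specifies the symbols of $2p-1$ cells. It contains one column whose bits are all $1$ and which has exactly one non-null pointer. It also contains the chain of $p-1$ cells reached from that pointer. These cells have bit $0$ and lie in the other $p-1$ columns, one in each. No grid contains two certificates, so any two certificates disagree on a common cell.

An adversary answers $(1,\text{null})$ for each cell, except for the last unread cell of a column. There it answers with bit $0$ and a pointer to the previous such cell, if there is one. Suppose that only one cell remains unread. Giving it bit $1$ and a pointer to the latest $0$-cell creates a certificate. Giving it bit $0$ creates none. Both outcomes thus remain possible until all $p^2$ cells are read.

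**A smooth realization.** Give each cell three real coordinates. Assign disjoint bounded open intervals $I_\sigma$ to the symbols. Let $\phi_\sigma\ge0$ be smooth and positive exactly on $I_\sigma$, and put

$$\pi_\sigma(t_1,t_2,t_3)=\sum_{a<a'}\phi_\sigma(t_a)\phi_\sigma(t_{a'}).$$

At most one $\pi_\sigma$ is positive at any point. For each certificate, multiply the corresponding functions $\pi_\sigma$ over its cells. Let $f$ be the sum of these products.

At most one product is positive at any point. The others vanish there with all their derivatives, because each $\phi_\sigma$ is flat at its zeros. Hence $\operatorname{rank}\nabla^2f\le3(2p-1)$ everywhere.

We answer linear measurements while keeping the coordinates of unread cells free. All other coordinates are kept as affine functions of the free ones. A new measurement is then an affine function of the free coordinates. If it is constant, we return that constant.

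Otherwise, choose a free coordinate with a nonzero coefficient, and obtain the symbol $\sigma$ of its cell from the adversary. Fix the other two coordinates of that cell in $I_\sigma$, answer $0$, and solve for the chosen coordinate. The cell now has $\pi_\sigma>0$, whatever value this coordinate takes.

Each measurement reads at most one cell. After fewer than $p^2$ measurements, inputs with $f>0$ and inputs with $f=0$ are both consistent with the answers. Taking $p=\lfloor k/6\rfloor$ proves the lower bound when $p\ge2$. For smaller $p$, a nonconstant linear function suffices. □
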